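\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Growth Criterion for Uniqueness in Hamilton--Jacobi--Bellman Equations of Control Systems Driven by Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recursive optimal control of $dX=F(t,X_-,u)\,dL$, where $L$ is a L\'evy process with an exponential moment and the cost solves a backward equation driven by Teugels martingales. The data are Lipschitz, and the generator, which may be nonlinear, satisfies a one-sided jump condition. For generators linear in $z$, Lin, Meng and Tang characterized the value function as the only viscosity solution of linear growth of the Hamilton--Jacobi--Bellman equation. We determine how far this growth restriction can be relaxed. For each such L\'evy process, each $K>0$ and each weight $G$ obeying a convexity and a mild regularity condition, an explicit integral diverges if and only if comparison and uniqueness hold in the class $O(G(1+|x|))$ for all data with $|F|\le K|x|+O(1)$. The test is T\"acklind's condition for Brownian motion and the Denjoy--Carleman condition for the Poisson process. In particular, uniqueness always holds for growth $|x|^{c\log\log|x|/\log\log\log|x|}$ with $c=1$, and it can fail for every $c>1$.
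\end{abstract}

\noindent\textbf{Keywords:} dynamic programming; L\'evy processes; Teugels martingales; HJB equations; viscosity solutions; uniqueness classes.

\section{Introduction}

Dynamic programming turns a stochastic control problem into a Hamilton--Jacobi--Bellman (HJB) equation, and viscosity solutions \cite{CIL} give this equation a meaning when the value function is not smooth. On an unbounded state space, the equation singles out the value function only among functions of restricted growth. The admissible growth is therefore part of the characterization, and it is the subject of this paper.

Recursive costs are described by the backward stochastic differential equations (BSDEs) of Pardoux and Peng \cite{PP}. Their dynamic programming principle (DPP) rests on Peng's backward semigroup \cite{Peng}. When the noise is a L\'evy process with an exponential moment, the Teugels martingales of Nualart and Schoutens \cite{NS} supply the martingale representation, and the corresponding BSDEs were solved in \cite{NS2,BEE}. In this setting Lin, Meng and Tang \cite{LMT} study the system $dX=F(t,X_-,u)\,dL$, with Lipschitz data and a generator that is linear in $z$ and satisfies a strict jump condition. Their main theorem states that the value function is the unique continuous viscosity solution of \emph{linear} growth.

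Larger classes are known for related equations. Barles, Buckdahn and Pardoux \cite{BBP} obtained uniqueness for growth $\exp(A\log^2|x|)$ when the jump coefficient is bounded in $x$. Their approach was carried over to control problems and games in \cite{LP,BHL}; see \cite{BI} for the general viscosity theory. Polynomial growth is treated in \cite{Ham} for non-monotone generators and in \cite{LM} for random coefficients, and non-Lipschitz running costs are treated in \cite{WZ}. These are sufficient conditions for uniqueness. For the heat equation, T\"acklind \cite{Tack} found a growth condition that is also necessary. Growth classes for linear nonlocal heat equations and for heat equations on graphs are studied in \cite{BCF} and \cite{Huang}. We know of no necessary and sufficient growth condition for nonlocal HJB equations.

We prove three results. Suppose that $|F|\le K|x|+O(1)$, let $\nu$ be the L\'evy measure, and put
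\[
\psi(p)=\Big(\int_\R(1\wedge\zeta^2)(1+K|\zeta|)^{2p}\,\nu(d\zeta)\Big)^{1/2},
\]
with $\psi(p)=p^2$ if $\nu=0$. Consider a weight $G(\rho)=\exp\int_0^{\log\rho}h(r)\,dr$, where $h$ increases to infinity and is regular in the sense of Definition~\ref{def:weight}.

First, if
\begin{equation}\label{eq:test}
\int^\infty\frac{h^{-1}(p)}{\psi(p)}\,dp=\infty,
\end{equation}
then semicontinuous sub- and supersolutions of growth $O(G(1+|x|))$ can be compared, and the value function is the only viscosity solution of that growth. The generator may be any Lipschitz function satisfying the one-sided condition \eqref{eq:J}. Every such class contains all functions of polynomial growth, so this extends the theorem of \cite{LMT}.

Second, \eqref{eq:test} is necessary. If the integral converges, then for the same L\'evy process and the same $K$ there is a one-dimensional problem of the type considered in \cite{LMT} whose HJB equation has a second, classical, solution in the class. Thus the test is exact for the family of all data with growth rate $K$. An individual equation may have a larger uniqueness class.

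Third, we evaluate the test. It gives T\"acklind's condition for Brownian motion and the Denjoy--Carleman condition for the Poisson process. It also gives the threshold $c=1$ in the abstract. As soon as $\nu\ne0$, the class $\exp(A\log^2|x|)$ of \cite{BBP} is too large for jump coefficients of linear growth.

The DPP and the existence proof adapt familiar arguments \cite{Peng,HJX,LMT} and are included for completeness. The reduction of comparison to an extremal inequality follows the plan of \cite{BBP}, which \cite{LMT} also adopts. We carry it out with smooth global test functions, in the spirit of \cite{DFKN}. The idea of propagating bounds over time steps with divergent sum appears in Bang's proof of the Denjoy--Carleman theorem \cite{Bang} and in Grigor'yan's work on uniqueness classes \cite{Gri}. The new ingredients are the estimate of Lemma~\ref{lem:step}, which is accurate enough to reach \eqref{eq:test}, and the construction in Section~\ref{sec:nec}.

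Section~2 fixes the probabilistic setting and the growth classes. Section~3 formulates the control problem and proves the DPP. Section~4 shows that the value function is a viscosity solution. Section~5 states and proves the main theorem.

\section{Notations and Preliminaries}

The horizon $T>0$ is fixed, and the control set $U$ is a nonempty compact subset of a Euclidean space. The letters $c,C$ denote positive constants that can change from one occurrence to the next.

\subsection{Teugels martingales}

We work in the augmented filtration $(\mathcal F_t)$ of a real L\'evy process
\[
L_t=m_1t+\sigma B_t+\int_0^t\!\!\int_\R\zeta\,\tilde N(ds,d\zeta).
\]
Here $B$ is a Brownian motion and $\tilde N$ is the compensated jump measure, with L\'evy measure $\nu$. Throughout, $\sigma>0$ or $\nu\neq0$, and
\begin{equation}\label{eq:exp}
\int_{|\zeta|>1}e^{\lambda|\zeta|}\,\nu(d\zeta)<\infty\qquad\text{for some }\lambda>0.
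\end{equation}
Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $\sigma^2\delta_0+\zeta^2\nu(d\zeta)$. They are complete by \eqref{eq:exp}. The Teugels martingales \cite{NS} are
\[
H^{(i)}_t=\sigma\pi_{i-1}(0)B_t+\int_0^t\!\!\int_\R\zeta\pi_{i-1}(\zeta)\,\tilde N(ds,d\zeta),\qquad i\ge1 .
\]
The map $z\mapsto(z_0,k)=\sum_iz^{(i)}\big(\sigma\pi_{i-1}(0),\zeta\pi_{i-1}(\zeta)\big)$ is an isometry from $\ell^2$ onto $\R\times L^2(\nu)$. The factor $\R$ is omitted if $\sigma=0$, and $\ell^2$ is finite-dimensional if $\nu$ has finite support. We identify $z$ with $(z_0,k)$, so that
\[
\sum_iz^{(i)}dH^{(i)}_s=z_0\,dB_s+\int_\R k(\zeta)\,\tilde N(ds,d\zeta).
\]

\subsection{BSDEs with jumps}

Let $\mathfrak f(s,y,z)$ be progressively measurable and uniformly Lipschitz in $(y,z)$, with $\mathfrak f(\cdot,0,0)$ square integrable. For $\eta\in L^2(\mathcal F_T)$, the equation
\[
Y_t=\eta+\int_t^T\mathfrak f(s,Y_s,Z_s)\,ds-\sum_i\int_t^TZ^{(i)}_s\,dH^{(i)}_s
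\]
has a unique square-integrable solution, and the usual $L^2$ stability estimates hold \cite{BBP,BEE}. We use the jump condition
\begin{equation}\label{eq:J}
\mathfrak f(s,y,z_0,k)\le\mathfrak f(s,y,z_0,k')+\int_\R(k'-k)\,d\nu\qquad\text{whenever }k\le k'.
\end{equation}
Comparison under this condition is known; see Geiss and Steinicke \cite{GS}. We recall the argument.

\begin{lem}\label{lem:bsde}
Let $\mathfrak f$ satisfy \eqref{eq:J}. For $i=1,2$, let $Y^i$ solve the BSDE with terminal value $\eta^i$ and generator $\mathfrak f+\alpha^i$, where $\alpha^i$ is a square-integrable process. If $\eta^1\le\eta^2$ and $\alpha^1\le\alpha^2$, then $Y^1\le Y^2$.
\end{lem}

\begin{proof}
Let $(Y,Z_0,k)$ be the difference of the two solutions, and put $\hat k=k\vee(-Y)$. For $Y>0$,
\[
((Y+k)^+)^2-Y^2-2Yk=\hat k^2+2Y(\hat k-k).
\]
It\^o's formula for $(Y^+)^2$ therefore gives
\[
\E(Y_t^+)^2\le\E\int_t^T\one_{\{Y>0\}}\Big[2Y\Big(\mathfrak f(s,Y^1,Z^1)-\mathfrak f(s,Y^2,Z^2)-\int(\hat k-k)\,d\nu\Big)-Z_0^2-\|\hat k\|^2\Big]ds .
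\]
By \eqref{eq:J}, the inner parenthesis is at most $C(|Y|+|Z_0|+\|\hat k\|)$. Hence the integrand is at most $C(Y^+)^2$, and Gronwall's lemma applies.
\end{proof}

Multiplying the generator by $\one_{\{s\le\tau\}}$ extends the lemma to a stopping time horizon $\tau\le T$.

\subsection{Growth classes}

\begin{defn}\label{def:weight}
A \emph{weight} is a function $G(\rho)=e^{g(\log\rho)}$, $\rho\ge1$, with $g(r)=\int_0^rh$, where $h:[0,\infty)\to(0,\infty)$ is continuous, strictly increasing and unbounded, and
\begin{equation}\label{eq:reg}
h(r+s)\le Ce^{\theta s}h(r)\qquad(r,s\ge0)
\end{equation}
for some $C$ and some $\theta\in(0,1)$. The class $\mathcal C_G$ consists of the functions $w$ on $[0,T]\times\R^n$ with $|w(t,x)|\le CG(1+|x|)$ for some $C$.
\end{defn}

A function has \emph{subexponential growth} if its modulus is at most $C\exp(|x|^{\theta'})$ for some $C$ and some $\theta'<1$. All members of $\mathcal C_G$ have this property. Condition \eqref{eq:reg} admits weights as large as $\exp(\rho^\theta)$.

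For $p\ge h(0)$ we write
\[
R(p)=h^{-1}(p),\qquad g^*(p)=\sup_{r\ge0}\{pr-g(r)\}=pR(p)-g(R(p)).
\]
Then $(g^*)'=R$, and $g^*(p)/p\to\infty$.

Fix $K>0$ and let $\psi$ be as in the introduction. If $\nu\ne0$, fix $\varepsilon_0\in(0,1]$ such that $\nu(u\zeta>2\varepsilon_0)>0$ for each sign $u=\pm1$ with $\nu(u\zeta>0)>0$.

\begin{lem}\label{lem:psi}
If $\nu\ne0$, then $\psi$ is smooth, strictly increasing and log-convex. For $p\ge1$,
\begin{equation}\label{eq:psi}
c(1+2K\varepsilon_0)^p\le\psi(p)\le(Cp)^p,\qquad
c\,\psi(p)^2\le\int_{|\zeta|>\varepsilon_0}(1+K|\zeta|)^{2p}\,d\nu\le C\psi(p)^2 .
\end{equation}
\end{lem}

\begin{proof}
The inequality $(1+K|\zeta|)^{2p}\le(Cp)^{2p}e^{\lambda|\zeta|}$ gives finiteness and the upper bound. Smoothness follows by dominated convergence, and log-convexity by H\"older's inequality. The lower bound comes from $\{|\zeta|>2\varepsilon_0\}$. The set $\{|\zeta|\le\varepsilon_0\}$ contributes at most $C(1+K\varepsilon_0)^{2p}$ to $\psi(p)^2$, which proves the last assertion.
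\end{proof}

In all cases $\Theta(p)=\int_p^\infty dq/\psi(q)$ is finite. By Fubini's theorem, \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:test2}
\int^\infty\Theta(h(r))\,dr=\infty .
\end{equation}

\section{DPP for the Recursive Control Problem}

\subsection{Problem formulation}

Let $\mathcal U[t,T]$ be the set of predictable $U$-valued processes on $[t,T]$. Let $\mathcal U^t[t,T]$ consist of those that are predictable for the filtration of $(L_s-L_t)_{s\ge t}$. For $\xi\in L^2(\mathcal F_t;\R^n)$ and $u\in\mathcal U[t,T]$, consider
\begin{equation}\label{eq:sys}
\begin{cases}
dX_s=F(s,X_{s-},u_s)\,dL_s,& X_t=\xi,\\
dY_s=-f(s,X_{s-},Y_s,Z_s,u_s)\,ds+\sum_iZ_s^{(i)}\,dH^{(i)}_s,\quad& Y_T=\phi(X_T).
\end{cases}
\end{equation}

\begin{ass}\label{ass}
The functions $F,f,\phi$ are deterministic and continuous. They are Lipschitz with constant $C_0$ in each of $x\in\R^n$, $y\in\R$ and $z\in\ell^2$, uniformly in the other variables. For each $(x,u)$, the generator $f$ satisfies \eqref{eq:J}.
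\end{ass}

We say that the data have \emph{rate} $K>0$ if $|F(t,x,u)|\le K_0+K|x|$ for some $K_0$. Under Assumption~\ref{ass} they always have rate $C_0$.

\begin{rmk}
In \cite{LMT} the generator is $f^1+\sum_i\gamma^{(i)}z^{(i)}$, with $\sum_i\gamma^{(i)}\Delta H^{(i)}>-1$. This inequality says that the $L^2(\nu)$-component of $\gamma$ exceeds $-1$, and it implies \eqref{eq:J}.
\end{rmk}

Assumption~\ref{ass} is in force from now on. System \eqref{eq:sys} has a unique solution $(X^{t,\xi;u},Y^{t,\xi;u},Z^{t,\xi;u})$, and the $L^2$ estimates give
\begin{equation}\label{eq:lip}
|Y^{t,\xi;u}_t-Y^{t,\xi';u}_t|\le C|\xi-\xi'|,\qquad |Y_t^{t,\xi;u}|\le C(1+|\xi|).
\end{equation}
The value function is $W(t,x)=\essinf_{u\in\mathcal U[t,T]}Y^{t,x;u}_t$.

\subsection{The dynamic programming principle}

\begin{prop}\label{prop:det}
We have $W(t,x)=\inf_{v\in\mathcal U^t[t,T]}Y_t^{t,x;v}$. This function is deterministic, has linear growth, and is Lipschitz in $x$ uniformly in $t$. Moreover $Y_t^{t,\xi;u}\ge W(t,\xi)$ for all $\xi$ and $u$. For each $\xi$ and $\varepsilon>0$, some $u$ satisfies $Y_t^{t,\xi;u}\le W(t,\xi)+\varepsilon$.
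\end{prop}

\begin{proof}
For $v\in\mathcal U^t[t,T]$ the solution started at $x$ depends only on the increments of $L$ after $t$, so $Y^{t,x;v}_t$ is constant. Let $\widetilde W(t,x)$ be the infimum of these constants. It inherits the bounds \eqref{eq:lip}.

By uniqueness, the solution on an event of $\mathcal F_t$ depends only on the values of $(\xi,u)$ on that event. Hence $Y_t^{t,\xi;u}\ge\widetilde W(t,\xi)$ when $(\xi,u)=\sum_i\one_{A_i}(x_i,v^i)$, with $(A_i)$ a finite $\mathcal F_t$-partition and $v^i\in\mathcal U^t[t,T]$. Up to null sets, the predictable $\sigma$-field on $(t,T]$ is generated by $\mathcal F_t$ and the predictable $\sigma$-field of the increments. So every pair $(\xi,u)$ is a limit of such pairs, in $L^2$ for $\xi$ and in measure for $u$. The $L^2$ estimates and dominated convergence preserve the inequality in the limit. In particular $W=\widetilde W$.

For the last claim, partition $\R^n$ into countably many small Borel sets $O_i\ni x_i$. Choose $v^i$ that is $\varepsilon/2$-optimal at $x_i$, set $u=\sum_i\one_{\{\xi\in O_i\}}v^i$, and use \eqref{eq:lip}.
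\end{proof}

Let $\tau$ be a stopping time with values in $[t,T]$. Following \cite{Peng}, we denote by $\mathcal G^{t,x;u}_{t,\tau}[\eta]$ the value at time $t$ of the backward equation in \eqref{eq:sys} with horizon $\tau$ and terminal value $\eta$.

\begin{thm}\label{thm:dpp}
The function $W$ is continuous. For all $u$ and $\tau$,
\begin{equation}\label{eq:dpp}
W(t,x)\le\mathcal G^{t,x;u}_{t,\tau}\big[W(\tau,X_\tau^{t,x;u})\big]\le Y^{t,x;u}_t .
\end{equation}
Consequently $W(t,x)$ is the essential infimum over $u$ of the middle term.
\end{thm}

\begin{proof}
Suppose first that $\tau$ takes finitely many values. Proposition~\ref{prop:det} and the flow property give $Y_\tau\ge W(\tau,X_\tau)$, so the second inequality follows from Lemma~\ref{lem:bsde}. On each event $\{\tau=s\}$, continue $u$ after time $s$ by a control that is $\varepsilon$-optimal for $(s,X_s)$. The resulting control $u^\varepsilon$ satisfies
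\[
W(t,x)\le Y_t^{t,x;u^\varepsilon}\le\mathcal G^{t,x;u}_{t,\tau}[W(\tau,X_\tau)+\varepsilon].
\]
Letting $\varepsilon\to0$ gives the first inequality.

For a constant $\tau=t'$ and $u\in\mathcal U^t[t,T]$, the $L^2$ estimates show that the middle term of \eqref{eq:dpp} is within $C(1+|x|)\sqrt{t'-t}$ of $W(t',x)$. The same holds for its infimum $W(t,x)$, so $W$ is continuous. A general $\tau$ is a decreasing limit of finitely valued stopping times, and \eqref{eq:dpp} passes to the limit by $L^2$ stability.
\end{proof}

\section{The Existence of Viscosity Solutions}

A \emph{test function} is a function $\varphi\in C^{1,2}([0,T]\times\R^n)$ of subexponential growth. With $F=F(t,x,u)$, put
\begin{align*}
\mathcal R\varphi(t,x;y)&=\varphi(t,x+y)-\varphi(t,x)-D\varphi(t,x)\cdot y,\\
\mathcal L^u\varphi(t,x)&=m_1F\cdot D\varphi+\tfrac12\sigma^2F^\top D^2\varphi\,F+\int_\R\mathcal R\varphi(t,x;F\zeta)\,\nu(d\zeta),\\
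\mathcal Z^u\varphi(t,x)&=\big(\sigma F\cdot D\varphi,\ \zeta\mapsto\varphi(t,x+F\zeta)-\varphi(t,x)\big),\\
\mathcal H^u\varphi(t,x)&=\mathcal L^u\varphi(t,x)+f\big(t,x,\varphi(t,x),\mathcal Z^u\varphi(t,x),u\big).
\end{align*}
By \eqref{eq:exp} and dominated convergence, the last three expressions are well defined and continuous in $(t,x,u)$. The $\ell^2$-coordinates of $\mathcal Z^u\varphi$ are the quantities $\mathcal L^{u,(i)}\varphi$ of \cite{LMT}. The HJB equation is
\begin{equation}\label{eq:hjb}
\partial_tw+\min_{u\in U}\mathcal H^uw=0\quad\text{on }[0,T)\times\R^n,\qquad w(T,\cdot)=\phi .
\end{equation}

\begin{defn}\label{def:visc}
An upper semicontinuous $w$ of subexponential growth is a \emph{viscosity subsolution} if $w(T,\cdot)\le\phi$ and the following holds. Whenever a test function $\varphi\ge w$ equals $w$ at a point $(t,x)$ with $t<T$, we have $\partial_t\varphi+\min_u\mathcal H^u\varphi\ge0$ at that point. A \emph{viscosity supersolution} is lower semicontinuous, has subexponential growth, and satisfies the same conditions with all three inequalities reversed. A \emph{viscosity solution} is both.
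\end{defn}

\begin{rmk}\label{rmk:def}
The contact is global because the equation is nonlocal. In \cite{LMT} test functions have at most quadratic growth. For $w$ of linear growth this gives the same notion: replace $\varphi$ outside a large ball by $\pm C(1+|x|^2)$, using a cutoff, and let the radius tend to infinity. By \eqref{eq:J}, a classical solution of subexponential growth is a viscosity solution.
\end{rmk}

\begin{thm}\label{thm:ex}
The value function $W$ is a viscosity solution of \eqref{eq:hjb}.
\end{thm}

\begin{proof}
Clearly $W(T,\cdot)=\phi$. Let a test function $\varphi$ equal $W$ at $(t,x)$, where $t<T$. For small $\varepsilon,\delta>0$, put
\[
\varphi^\pm(s,y)=\varphi(s,y)\pm\varepsilon\Big(\frac{d^2}{1+d^2}-\frac{\delta^2}{1+\delta^2}\Big),\qquad d^2=|s-t|^2+|y-x|^2 .
\]
Given a control $u$, let $\tau=\inf\{s\ge t:|X_s-x|\ge\delta\}\wedge(t+\delta)$. Then $\varphi^-\le\varphi\le\varphi^+$ at $(\tau,X_\tau)$. By It\^o's formula, $\varphi^\pm(s,X_s)$ solves on $[t,\tau]$ the BSDE with generator
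\[
f-(\partial_t\varphi^\pm+\mathcal H^{u_s}\varphi^\pm)(s,X_{s-}).
\]
Its martingale integrand $\mathcal Z^{u_s}\varphi^\pm(s,X_{s-})$ is bounded.

Suppose that $\varphi\ge W$ and that $\partial_t\varphi+\mathcal H^u\varphi<0$ at $(t,x)$ for some $u\in U$. For small $\varepsilon$ and $\delta$, the same inequality holds for $\varphi^+$ on $[t,t+\delta]\times\{|y-x|\le\delta\}$. With the constant control $u$, Lemma~\ref{lem:bsde} and \eqref{eq:dpp} give
\[
W(t,x)>\varphi^+(t,x)\ge\mathcal G^{t,x;u}_{t,\tau}[W(\tau,X_\tau)]\ge W(t,x),
\]
a contradiction.

Suppose next that $\varphi\le W$ and that $\partial_t\varphi+\min_u\mathcal H^u\varphi>0$ at $(t,x)$. In the same way, with $\varepsilon$ and $\delta$ independent of the control,
\[
W(t,x)<\varphi^-(t,x)\le\mathcal G^{t,x;u}_{t,\tau}[W(\tau,X_\tau)]\le Y^{t,x;u}_t\qquad\text{for every }u\in\mathcal U[t,T].
\]
This contradicts the definition of $W$.
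\end{proof}

\section{The Uniqueness of Viscosity Solutions}

\begin{thm}\label{thm:main}
Let $L$ be a nondeterministic L\'evy process satisfying \eqref{eq:exp}, let $K>0$, and let $G$ be a weight. The following are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\int^\infty h^{-1}(p)\,\psi(p)^{-1}\,dp=\infty$.
\item[(ii)] For all $n$, $U$ and data of rate $K$ satisfying Assumption~\ref{ass}, every viscosity subsolution $w_1\in\mathcal C_G$ and every viscosity supersolution $w_2\in\mathcal C_G$ of \eqref{eq:hjb} satisfy
\[
w_1\le W\le w_2\qquad\text{on }(0,T]\times\R^n .
\]
\item[(iii)] For all such data, $W$ is the only viscosity solution of \eqref{eq:hjb} in $\mathcal C_G$.
\end{itemize}
If (i) fails, then a classical solution in $\mathcal C_G$ different from $W$ exists for some such data with $n=1$, $U\subset\{-1,1\}$, $\phi=0$, and $f$ affine in $z$ with a nonnegative jump coefficient.
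\end{thm}

In the next statement, weights are prescribed for large $\rho$ only and up to a constant factor. We call $G$ \emph{admissible} if (i)--(iii) hold.

\begin{cor}\label{cor}
Let $L$ and $K$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] The weight $\rho^{\,a\log\log\rho/\log\log\log\rho}$ is admissible for $0<a\le1$. If $\nu(|\zeta|>s)\ge e^{-Cs}$ for all large $s$, it is not admissible for any $a>1$.
\item[(b)] Suppose that $\nu\neq0$ has bounded support. Let $\bar\zeta$ be the $\nu$-essential supremum of $|\zeta|$, and put $b=1+K\bar\zeta$. For $a>0$, the weight $\rho^{\,a\log\log\rho}$ is admissible if and only if $a\le1/\log b$. If also $\nu(|\zeta|=\bar\zeta)>0$, a weight $G$ is admissible if and only if
\[
\sum_jG(b^j)/G(b^{j+1})=\infty .
\]
\item[(c)] If $\nu=0$, a weight is admissible if and only if $\int^\infty dr/h(r)=\infty$. If $\nu\ne0$, the weight $\exp(A\log^2\rho)$ is not admissible for any $A>0$.
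\end{itemize}
\end{cor}

The tail condition in (a) holds, for example, for the variance gamma and normal inverse Gaussian processes.

\subsection{Sufficiency of the integral test}

Define the subadditive, positively homogeneous operator
\[
\mathcal M\varphi=\max_{u\in U}\big\{\mathcal L^u\varphi+C_0|\varphi|+C_0\|\mathcal Z^u\varphi\|\big\}.
\]

\begin{lem}\label{lem:diff}
Let $w_1$ be a subsolution and $w_2$ a supersolution, and suppose that one of them is $W$. Let $J\subset(0,T)$ be a compact interval, and let $\varphi\in C^2(J\times\R^n)$ have subexponential growth. Suppose that $\varphi\ge w_1-w_2$ on $J\times\R^n$, with equality at $\bar\xi=(\bar t,\bar x)$, where $\bar t$ is interior to $J$. Then $(\partial_t\varphi+\mathcal M\varphi)(\bar\xi)\ge0$.
\end{lem}

\begin{proof}
Fix $\delta\in(0,1)$ and $A>1$. Let $\mathbb B(s)$ be the closed ball of radius $s$ about $\bar x$. Choose $\theta'\in(0,1)$ and $\mathcal E(x)=C\exp((1+|x|^2)^{\theta'/2})$ so that $\mathcal E$ dominates $1$, $|w_1|$, $|w_2|$ and $|\varphi|$.

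\medskip\noindent\emph{Step 1: Doubling of variables.}
On $\mathcal B=J\times\mathbb B(A+1)^2$ put
\[
\Psi_j(t,x_1,x_2)=\varphi(t,x_1)+\delta\big(|t-\bar t|^2+|x_1-\bar x|^2\big)+j|x_1-x_2|^2 .
\]
We use the standard penalization argument \cite[Section~3]{CIL}. As $j\to\infty$, the maximum over $\mathcal B$ of $w_1(t,x_1)-w_2(t,x_2)-\Psi_j$ tends to $0$. Its maximum points tend to $(\bar t,\bar x,\bar x)$, and $j|x_1-x_2|^2\to0$ along them.

Let $Q=J\times\mathbb B(A+2)$. For $\alpha>0$ and $\xi\in\R^{1+n}$, define
\[
w_1^\alpha(\xi)=\max_{\xi'\in Q}\Big\{w_1(\xi')-\frac{|\xi-\xi'|^2}{\alpha}\Big\},\qquad
w_2^\alpha(\xi)=\min_{\xi'\in Q}\Big\{w_2(\xi')+\frac{|\xi-\xi'|^2}{\alpha}\Big\}.
\]
The functions $\Xi^\alpha=w_1^\alpha(t,x_1)-w_2^\alpha(t,x_2)-\Psi_j$ are semiconvex on $\mathcal B$, and they decrease to $w_1-w_2-\Psi_j$ as $\alpha\downarrow0$. So their maxima converge, and their near-maximizers accumulate only at maximizers of the limit. For large $j$ these lie in the interior of $\mathcal B$.

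Jensen's lemma says the following (\cite{Jen}; see also the proof of \cite[Lemma~A.3]{CIL}). If a semiconvex function attains its maximum over $\mathcal B$ only at interior points, then the maximum points over $\mathcal B$ of its perturbations by linear functions of slope at most $\alpha$ fill a set of positive measure. By Alexandrov's and Fubini's theorems, we can choose such a point $(t^*,x_1^*,x_2^*)$ for $\Xi^\alpha$ so that $w_i^\alpha$ is twice differentiable at $\xi_i^*=(t^*,x_i^*)$ for $i=1,2$.

Let $\xi_i=(t_i,x_i)\in Q$ attain the extremum defining $w_i^\alpha(\xi_i^*)$. Then $|\xi_i-\xi_i^*|=O(\sqrt\alpha)$. Taking $\alpha=\alpha_j\to0$ fast enough, we obtain, as $j\to\infty$,
\begin{equation}\label{eq:conv}
\xi_i,\ \xi_i^*\to\bar\xi,\qquad j\max_u|F(\xi_1,u)-F(\xi_2,u)|^2\to0,\qquad w_1^\alpha(\xi_1^*)-w_2^\alpha(\xi_2^*)\to\varphi(\bar\xi).
\end{equation}
Semicontinuity then gives $w_1(\xi_1)-w_2(\xi_2)\to\varphi(\bar\xi)$ and $w_i(\xi_i)-w_i^\alpha(\xi_i^*)\to0$.

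\medskip\noindent\emph{Step 2: Test functions.}
Put
\[
\tilde w_i(\xi)=w_i^\alpha(\xi-\xi_i+\xi_i^*)-w_i^\alpha(\xi_i^*)+w_i(\xi_i).
\]
Then $\tilde w_1\ge w_1$ and $\tilde w_2\le w_2$ on $Q$, with equality at $\xi_1$ and $\xi_2$ respectively. Since $\tilde w_i$ is continuous and twice differentiable at $\xi_i$, there is a smooth $\hat\varphi_i$ with
\[
0\le(-1)^{i+1}(\hat\varphi_i-\tilde w_i)(\xi)\le\delta\min\{|\xi-\xi_i|^2,1/j\}\qquad(\xi\in Q).
\]
To construct it, use the second-order Taylor polynomial plus $(-1)^{i+1}\frac\delta2|\xi-\xi_i|^2$ near $\xi_i$, use a uniform smooth approximation elsewhere, and join the two by a cutoff.

Fix a smooth $\chi$ with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ near $\{\bar t\}\times\mathbb B(A+1)$. Set
\[
\varphi_i=\chi\hat\varphi_i+(-1)^{i+1}(1-\chi)\mathcal E .
\]
For large $j$, these test functions touch $w_1$ from above at $\xi_1$ and $w_2$ from below at $\xi_2$. The extremum defining $\tilde w_i(\xi)$ is attained within $O(\sqrt\alpha)$ of $\xi\in Q$. Hence $|\varphi_i|\le C\mathcal E$ for large $j$, with $C$ independent of $\delta$ and $A$.

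Write $P_i=D\varphi_i(\xi_i)$. The first-order conditions at $(t^*,x_1^*,x_2^*)$ give
\[
\partial_t\varphi_1(\xi_1)-\partial_t\varphi_2(\xi_2)\to\partial_t\varphi(\bar\xi),\qquad P_1-P_2\to D\varphi(\bar\xi).
\]
For $|y_1|,|y_2|\le A$, maximality over $\mathcal B$ gives
\begin{equation}\label{eq:rem}
\mathcal R\varphi_1(\xi_1;y_1)-\mathcal R\varphi_2(\xi_2;y_2)\le\mathcal R\varphi(\xi_1^*;y_1)+j|y_1-y_2|^2+2\delta(|y_1|^2+|y_2|^2).
\end{equation}
Let $m\in\{1,2\}$ be an index with $w_m=W$. Then $\tilde w_m\to W$ uniformly on $Q$. Also, for large $j$, $\tilde w_m(t_m,\cdot)$ is Lipschitz on $\mathbb B(A+1)$ with the Lipschitz constant of $W$. Thus $P_1$ and $P_2$ are bounded for large $j$, independently of $\delta$ and $A$.

\medskip\noindent\emph{Step 3: Passage to the limit.}
Let $u_j$ minimize $\mathcal H^u\varphi_2(\xi_2)$, and put $F_i=F(\xi_i,u_j)$. Definition~\ref{def:visc} yields
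\begin{equation}\label{eq:sub}
0\le\partial_t\varphi_1(\xi_1)-\partial_t\varphi_2(\xi_2)+\mathcal H^{u_j}\varphi_1(\xi_1)-\mathcal H^{u_j}\varphi_2(\xi_2).
\end{equation}
Along a subsequence, $P_1$ and $P_2$ converge and $u_j\to\bar u$. With $\bar F=F(\bar\xi,\bar u)$, we have
\[
d_j:=P_1\cdot F_1-P_2\cdot F_2\to D\varphi(\bar\xi)\cdot\bar F .
\]
Take $y_i=sF_i$ in \eqref{eq:rem}, divide by $s^2$ and let $s\to0$. With \eqref{eq:conv}, this gives
\[
\limsup_j\big(F_1^\top D^2\varphi_1(\xi_1)F_1-F_2^\top D^2\varphi_2(\xi_2)F_2\big)\le\bar F^\top D^2\varphi(\bar\xi)\bar F+C\delta .
\]

Put $\varrho_i(\zeta)=\mathcal R\varphi_i(\xi_i;F_i\zeta)$ and $k_i(\zeta)=P_i\cdot F_i\zeta+\varrho_i(\zeta)$. We use \eqref{eq:rem} when both $|F_i\zeta|\le A$, and the bound by $C\mathcal E$ otherwise. The result is
\begin{gather*}
\varrho_1-\varrho_2\le\varrho:=\mathcal R\varphi(\xi_1^*;F_1\zeta)+j|F_1-F_2|^2\zeta^2+\mathfrak e(\zeta),\\
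\mathfrak e(\zeta)=C\delta\zeta^2+C\exp(C|\zeta|^{\theta'})\one_{\{|\zeta|>A/C\}},
\end{gather*}
with $C$ independent of $\delta$ and $A$. As $j\to\infty$, $\varrho\to\mathcal R\varphi(\bar\xi;\bar F\zeta)+\mathfrak e$ in $L^1(\nu)\cap L^2(\nu)$.

The functions $k_m$ converge pointwise, because $\varphi_m$ converges uniformly. They are bounded by $C|\zeta|$ near $0$ and by $C\exp(C|\zeta|^{\theta'})$ everywhere, so they converge in $L^2(\nu)$. Hence all arguments of $f$ in $\mathcal H^{u_j}\varphi_m(\xi_m)$ converge. By continuity of $f$, we may replace $t_m$ there by $t_{3-m}$ at a cost $o(1)$. Denote by $f_1$ and $f_2$ the two values of $f$ in \eqref{eq:sub}, now taken at the same time.

The function $k'=k_2+d_j\zeta+\varrho$ satisfies $k'-k_1=\varrho-\varrho_1+\varrho_2\ge0$. Apply \eqref{eq:J} to $k_1\le k'$, and then the Lipschitz condition:
\[
\int(\varrho_1-\varrho_2)\,d\nu+f_1-f_2\le\int\varrho\,d\nu+C_0\Big(|x_1-x_2|+|w_1(\xi_1)-w_2(\xi_2)|+\big\|(\sigma d_j,\ d_j\zeta+\varrho)\big\|\Big).
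\]
Letting $j\to\infty$ in \eqref{eq:sub}, we arrive at
\[
0\le(\partial_t\varphi+\mathcal M\varphi)(\bar\xi)+C\big(\delta+\|\mathfrak e\|_{L^1(\nu)}+\|\mathfrak e\|_{L^2(\nu)}\big).
\]
By \eqref{eq:exp}, the error vanishes as $\delta\to0$ and $A\to\infty$.
\end{proof}

For data of rate $K$, set
\[
\rho(x)=\max\{1,K_0/K\}+\sqrt{1+|x|^2},\qquad r(x)=\log\rho(x).
\]
Then $\rho\ge1+|x|$, $|F|\le K\rho$, $|D\rho|\le1$ and $|D^2\rho|\le C/\rho$. In particular,
\begin{equation}\label{eq:jump}
\rho(x+F(t,x,u)\zeta)\le(1+K|\zeta|)\rho(x).
\end{equation}

\begin{lem}\label{lem:power}
There is $C_1$ such that $\mathcal M\rho^q\le C_1\psi(q)\rho^q$ for all $q\ge2$.
\end{lem}

\begin{proof}
We have $|D\rho^q|\le q\rho^{q-1}$ and $|D^2\rho^q|\le Cq^2\rho^{q-2}$. So the local terms are at most $Cq^2\rho^q$, which settles the case $\nu=0$.

Let $\nu\ne0$. By Taylor's formula and \eqref{eq:jump}, the jumps with $|\zeta|\le\varepsilon_0$ contribute at most $Cq^2(1+K\varepsilon_0)^q\rho^q$. The gradient term for the other jumps is at most $Cq\rho^q$. By \eqref{eq:psi}, all these quantities are $O(\psi(q)\rho^q)$.

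For $|\zeta|>\varepsilon_0$, the increment of $\rho^q$ has modulus at most $(1+K|\zeta|)^q\rho^q$. Its $L^2$ norm on this set is $O(\psi(q)\rho^q)$ by \eqref{eq:psi}. The same holds for its $L^1$ norm, since the set has finite measure.
\end{proof}

Let $w_1,w_2\in\mathcal C_G$ be as in Lemma~\ref{lem:diff}. Let $\omega$ be a positive multiple of $w_1-w_2$ such that $\omega\le e^{g(r)}$ everywhere. By homogeneity, Lemma~\ref{lem:diff} applies to $\omega$. For $t\le T$ and $p\ge h(0)$, consider the assertion
\[
\mathsf S(p,t):\qquad\omega(s,x)\le e^{p\,r(x)-g^*(p)}\quad\text{whenever }s\in[t,T]\cap(0,T]\text{ and }r(x)\le R(p).
\]
It replaces $g$ by its tangent of slope $p$ to the left of the point of tangency. For $q>p$, put
\[
\Gamma(p,q)=g^*(q)-g^*(p)-(q-p)R(p)=\int_{R(p)}^{R(q)}(q-h(r))\,dr .
\]
The next lemma measures the time gained by lowering the slope from $q$ to $p$.

\begin{lem}\label{lem:step}
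There are constants $C_2,C_3$ with the following property. Put $E(q)=C_3q^{1/(1-\theta)}$ if $\nu\ne0$, and $E(q)=C_3q$ if $\nu=0$. For all large $p$ and all $q>p$,
\[
\mathsf S(q,t_1)\ \Longrightarrow\ \mathsf S\Big(p,\ t_1-\frac{(\Gamma(p,q)-E(q))^+}{C_2\psi(q)}\Big).
\]
\end{lem}

\begin{proof}
For $r\le R(p)$,
\begin{equation}\label{eq:tan}
qr-g^*(q)+\Gamma(p,q)\le pr-g^*(p).
\end{equation}
Since $\Gamma\ge0$, the assertion $\mathsf S(q,t_1)$ implies $\mathsf S(p,t_1)$, and we may assume $t_1>0$. Take $p\ge2$ so large that $\psi(p)\ge1$. Put $\bar r=R(q)$, $C_2=C_1+2$ and
\[
v(t,x)=\exp\big(q\,r(x)-g^*(q)+E(q)+C_2\psi(q)(t_1-t)\big),\qquad t\le t_1 .
\]
By \eqref{eq:tan}, it is enough to prove that $\omega\le v$ on $\mathcal O=(0,t_1]\times\{r\le\bar r\}$.

We first control the region $r\ge\bar r$. By \eqref{eq:reg} and $h(\bar r)=q$,
\[
g(\bar r+s)\le g(\bar r)+C_4qe^{\theta s}\qquad(s\ge0).
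\]
Take a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
\[
\vartheta(x)=\chi(r(x)-\bar r)\exp\big(g(\bar r)+C_4qe^{\theta(r(x)-\bar r)}\big).
\]
This function is smooth and of subexponential growth, and $\vartheta\ge e^{g(r)}$ for $r\ge\bar r+2$. Recall that $g(\bar r)=q\bar r-g^*(q)$. So if $C_3\ge e^2C_4$, then $v\ge e^{g(r)}$ for $\bar r\le r\le\bar r+2$. Consequently
\begin{equation}\label{eq:out}
\omega\le v+\vartheta\qquad\text{on }(0,t_1]\times\{r\ge\bar r\}.
\end{equation}

Now let $r(x)\le\bar r$, so that $\vartheta$ vanishes near $x$. Write $s=\log(1+K|\zeta|)$. By \eqref{eq:jump}, $\vartheta(x+F\zeta)\neq0$ requires $s>1+\bar r-r(x)$. In that case $s>1$ and $g(\bar r)\le q\,r(x)-g^*(q)+qs$. For $s>1$, Young's inequality gives
\[
qs+C_4qe^{\theta s}\le Cq|\zeta|^\theta\le\tfrac\lambda2|\zeta|+Cq^{1/(1-\theta)}.
\]
Hence
\[
\vartheta(x+F\zeta)\le\exp\big(q\,r(x)-g^*(q)+Cq^{1/(1-\theta)}\big)\,e^{\lambda|\zeta|/2}\,\one_{\{s>1\}} .
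\]
By \eqref{eq:exp}, $\mathcal M\vartheta\le v$ on $\mathcal O$ once $C_3$ is large. If $\nu=0$, then $\mathcal M\vartheta=0$ there.

Suppose that $\omega>v$ somewhere in $\mathcal O$. For small $\varepsilon>0$,
\[
M:=\sup_{\mathcal O}\,e^{-\varepsilon/t}\omega/v>1 .
\]
The supremum is attained at some $(\bar t,\bar x)$ with $\bar t>0$, and $\bar t<t_1$ by $\mathsf S(q,t_1)$. By \eqref{eq:out}, the function $\varphi=Me^{\varepsilon/t}v+\vartheta$ dominates $\omega$ on $(0,t_1]\times\R^n$, with equality at $(\bar t,\bar x)$. At that point Lemma~\ref{lem:power} gives
\[
\partial_t\varphi+\mathcal M\varphi\le Me^{\varepsilon/\bar t}\,v\,\big(-C_2\psi(q)+C_1\psi(q)+1\big)<0 .
\]
This contradicts Lemma~\ref{lem:diff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i)$\Rightarrow$(ii)$\Rightarrow$(iii)]
For large $j$, define $p_j$ by $\psi(p_j)=2^j$, and put $l_j=p_{j+1}-p_j$. If $\nu\ne0$, then $l_{j+1}\le l_j$ by log-convexity. If $\nu=0$, then $l_{j+1}=\sqrt2\,l_j$. In both cases, for $p\in[p_j,p_{j+1}]$,
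\[
\Theta(p)\le2^{-j}(p_{j+1}-p)+\sum_{i>j}2^{-i}l_i\le2^{1-j}(p_{j+2}-p).
\]
It follows that
\[
\int_{R(p_j)}^{R(p_{j+1})}\Theta(h(r))\,dr\le2^{1-j}\,\Gamma(p_j,p_{j+2}),
\]
and \eqref{eq:test2} gives $\sum_j2^{-j}\Gamma(p_j,p_{j+2})=\infty$.

On the other hand, $\sum_j2^{-j}E(p_{j+2})<\infty$, because $p_j=O(j)$ if $\nu\ne0$ and $p_j=2^{j/2}$ if $\nu=0$. So the numbers
\[
\tau_j=\frac{\big(\Gamma(p_j,p_{j+2})-E(p_{j+2})\big)^+}{C_2\,2^{j+2}}
\]
have a divergent sum over the even indices or over the odd indices.

Fix a large $j$ of that parity, and choose $m$ with $\tau_j+\tau_{j+2}+\dots+\tau_{j+2m-2}\ge T$. Since $\omega(T,\cdot)\le0$, the assertion $\mathsf S(p_{j+2m},T)$ holds. Applying Lemma~\ref{lem:step} $m$ times yields $\mathsf S(p_j,0)$.

Now let $j\to\infty$. Then $R(p_j)\to\infty$, and $p_jr-g^*(p_j)\to-\infty$ for each $r$. Hence $\omega\le0$ on $(0,T]\times\R^n$. Applying this to the pairs $(w_1,W)$ and $(W,w_2)$ proves (ii).

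Viscosity solutions are continuous, so (ii) and Theorem~\ref{thm:ex} give (iii).
\end{proof}

\subsection{Necessity of the integral test}\label{sec:nec}

We now assume that $\int^\infty R/\psi<\infty$. When there are jumps, we prescribe a superposition of powers $|x|^q$ whose lowest exponent tends to infinity as $t\to T$. We then choose $F$ so that this function solves the equation.

\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity when $\nu\neq0$]
Let $n=1$, $\phi=0$ and
\[
U=\{u\in\{-1,1\}:\nu(u\zeta>0)>0\}.
\]

\noindent\emph{Step 1: The function $w$.}
For $p\ge3+h(0)$, put
\[
\eta(p)=\frac1p+\Big(\int_p^\infty\frac{R}{\psi}\Big)^{1/2}.
\]
Then $\eta$ decreases to $0$, and $\int_p^\infty R/(\eta\psi)\le2\big(\int_p^\infty R/\psi\big)^{1/2}$. For small $c_0>0$, to be fixed in Step~3, define $p=p(t)\ge3+h(0)$ on $[0,T)$ by
\[
\int_{p(t)}^\infty\frac{4R}{\eta\psi}=c_0(T-t).
\]
This function is $C^1$ and increases to infinity. Let $\mu(dq)=4R(q)e^{-4g^*(q)}\,dq$, so that $\mu[p,\infty)=e^{-4g^*(p)}$.

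By Lemma~\ref{lem:psi}, for large $q$,
\[
(\log\psi)'(q)\le q^{-1}\log\psi(2q)\le2\log q+C .
\]
By \eqref{eq:reg}, $R(q)\ge\log q-C$. So for each fixed $r$, the function $q\mapsto\psi(q)e^{qr-3g^*(q)}$ is eventually nonincreasing. For large $p$ this gives
\begin{equation}\label{eq:tail}
\int_p^\infty\psi(q)e^{qr}\,\mu(dq)\le4\psi(p)e^{pr-4g^*(p)},
\end{equation}
and the right side tends to $0$ as $p\to\infty$.

Define
\[
w(t,x)=\int_{p(t)}^\infty|x|^q\,\mu(dq)\quad(t<T),\qquad w(T,x)=0 .
\]
By \eqref{eq:tail}, $w$ is continuous on $[0,T]\times\R$ and $C^{1,2}$ on $[0,T)\times\R$. Moreover
\[
\partial_tw=-D(t)|x|^{p},\qquad D(t)=c_0\,\eta(p)\psi(p)e^{-4g^*(p)} .
\]
Since $|x|^qe^{-g^*(q)}\le G(1+|x|)$ and $\int^\infty Re^{-3g^*}<\infty$, we have $w\in\mathcal C_G$. For $t<T$, the function $w(t,\cdot)$ grows faster than every polynomial.

\medskip\noindent\emph{Step 2: The action of the operator on powers.}
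Choose $M\ge1$ such that $M\int_{u\zeta>\varepsilon_0}|\zeta|\,d\nu\ge2|m_1|$ for each $u\in U$. Put
\[
\gamma_{t,u}(\zeta)=\one_{\{u\zeta>\varepsilon_0\}}\Big(M+\eta(p)\frac{(1+K|\zeta|)^p}{\psi(p)}\Big),\qquad\gamma_{T,u}=M\one_{\{u\zeta>\varepsilon_0\}} .
\]
By \eqref{eq:psi}, the map $t\mapsto\gamma_{t,u}$ is continuous from $[0,T]$ into $L^2(\nu)$.

Consider the linear operator
\[
\mathcal A^u\varphi=\mathcal L^u\varphi+\int\gamma_{t,u}(\zeta)\big[\varphi(t,x+F\zeta)-\varphi(t,x)\big]\,\nu(d\zeta).
\]
At a point where $F=u\kappa x$ with $\kappa\in[0,K]$, we have $\mathcal A^u|x|^q=a(\kappa,q)|x|^q$ for $q\ge3$. Here
\begin{align*}
a(\kappa,q)=a_{t,u}(\kappa,q)={}&m_1u\kappa q+\tfrac12\sigma^2\kappa^2q(q-1)+\int\big[|1+u\kappa\zeta|^q-1-qu\kappa\zeta\big]\,d\nu\\
&+\int\gamma_{t,u}\big[(1+\kappa|\zeta|)^q-1\big]\,d\nu .
\end{align*}
Splitting the integrals at $|\zeta|=\varepsilon_0$ and using \eqref{eq:psi} and the Cauchy--Schwarz inequality, we get
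\begin{equation}\label{eq:aup}
a(\kappa,q)\le C\psi(q)\quad(\kappa\le K),\qquad a(\kappa,q)\le C_\kappa\,\delta_\kappa^{\,q}\,\psi(q)\quad(\kappa<K),
\end{equation}
with $\delta_\kappa<1$, uniformly in $t$. The second bound uses that $(1+\kappa|\zeta|)/(1+K|\zeta|)$ stays away from $1$ for $|\zeta|>\varepsilon_0$.

We claim that, for a constant $C_*$ independent of $(t,u,\kappa,q)$,
\begin{equation}\label{eq:key}
a(0,q)=0,\qquad\partial_\kappa a>0,\qquad q\,a\le C_*\,\partial_\kappa a .
\end{equation}
Replacing $L$ by $-L$ if necessary, take $u=1$. Set
\[
S_1=\int\gamma_{t,1}\,\zeta(1+\kappa\zeta)^{q-1}d\nu,\qquad S_2=\int\zeta\big[|1+\kappa\zeta|^{q-2}(1+\kappa\zeta)-1\big]d\nu .
\]
The integrand of $S_2$ is nonnegative. Also $S_1\ge2|m_1|$ and $S_1\ge c(1+2\kappa\varepsilon_0)^q$. Hence
\[
\partial_\kappa a=q\big(m_1+\sigma^2\kappa(q-1)+S_1+S_2\big)\ge q\big(\tfrac12S_1+S_2\big)>0 .
\]
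To bound $a$ from above, we separate three groups of terms.
\begin{itemize}
\item On $\{\zeta>\varepsilon_0\}$ we have $\gamma_{t,1}\ge1$ and $1+\kappa\zeta\le(K+1/\varepsilon_0)\zeta$. This set contributes at most $CS_1$.
\item On $\{1+\kappa\zeta<0\}$ we have $|1+\kappa\zeta|^q\le K|\zeta|\,|1+\kappa\zeta|^{q-1}$. So the integral of $|1+\kappa\zeta|^q$ over this set is at most $KS_2$. For the other negative $\zeta$ we have $|1+\kappa\zeta|^q\le1$. Thus $\{\zeta<-\varepsilon_0\}$ contributes at most $KS_2+C\kappa q$.
\item By Taylor's formula, the set $\{|\zeta|\le\varepsilon_0\}$ and the local terms contribute at most $C(1+\kappa q)^2(1+\kappa\varepsilon_0)^q$.
\end{itemize}
For $\kappa\in[0,K]$ we have $(1+2\kappa\varepsilon_0)/(1+\kappa\varepsilon_0)\ge e^{c\kappa}$. Therefore $(1+\kappa q)^2(1+\kappa\varepsilon_0)^q\le CS_1$. Altogether $a\le C(S_1+S_2)$, which proves \eqref{eq:key}.

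\medskip\noindent\emph{Step 3: The coefficient $F$.}
For $t<T$ and $r\ge0$, put
\[
I(t,r,\kappa,u)=\int_p^\infty a_{t,u}(\kappa,q)\,e^{(q-p)r}\,\mu(dq).
\]
By \eqref{eq:tail}--\eqref{eq:key}, $I$ is finite and continuous. It is nondecreasing in $r$, strictly increasing in $\kappa$, and zero at $\kappa=0$.

In $a(K,q)$, the part of the last integral that contains $M$ dominates the modulus of the drift term, by Bernoulli's inequality. All other terms are nonnegative. Hence, for $q\ge p$,
\[
a_{t,u}(K,q)\ge c\,\frac{\eta(p)}{\psi(p)}\int_{u\zeta>\varepsilon_0}(1+K|\zeta|)^{2p}\,d\nu .
\]
By \eqref{eq:psi}, $\max_uI(t,r,K,u)\ge c_1\eta(p)\psi(p)e^{-4g^*(p)}$, where $c_1$ depends only on $\nu$, $K$ and $\varepsilon_0$. We fix $c_0\le c_1$ and define
\[
\kappa(t,r,u)=\max\{\kappa\in[0,K]:I(t,r,\kappa,u)\le D(t)\}.
\]
This function is continuous for $t<T$ and nonincreasing in $r$, and
\begin{equation}\label{eq:exact}
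\max_{u\in U}I\big(t,r,\kappa(t,r,u),u\big)=D(t).
\end{equation}

By \eqref{eq:key}, $a(\kappa-C_*s,q)\le e^{-qs}a(\kappa,q)$ for $0\le s\le\kappa/C_*$. Hence
\[
I(t,r+s,\kappa-C_*s,u)\le I(t,r,\kappa,u).
\]
So $\kappa(t,\cdot,u)$ is Lipschitz with constant $C_*$.

For fixed $r$ and $\kappa<K$, the bounds \eqref{eq:tail}, \eqref{eq:aup} and $\eta(p)\ge1/p$ give
\[
I(t,r,\kappa,u)/D(t)=O(p\,\delta_\kappa^{\,p})\to0\qquad(t\to T).
\]
Therefore $\kappa(t,r,u)\to K$ as $t\to T$. Put $\kappa(T,r,u)=K$ and
\[
F(t,x,u)=u\,\kappa(t,\log^+|x|,u)\,x .
\]
Then $F$ is continuous on $[0,T]\times\R\times U$ and Lipschitz in $x$ with constant $K+C_*$, and $|F|\le K|x|$.

\medskip\noindent\emph{Step 4: The generator.}
For $t<T$, define
\[
\ell(t,x)=\partial_tw+\max_u\mathcal A^uw=-D(t)|x|^p+\max_u\int_p^\infty a_{t,u}\big(\kappa(t,\log^+|x|,u),q\big)|x|^q\,\mu(dq).
\]
The $\nu$- and $\mu$-integrals can be interchanged because the integrands are nonnegative. By \eqref{eq:exact}, $\ell=0$ for $|x|\ge1$. On $[-1,1]$, the Lipschitz constant of $\ell(t,\cdot)$ is at most
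\[
pD(t)+C\int_p^\infty q\,\psi(q)\,\mu(dq).
\]
This is bounded and tends to $0$ as $t\to T$, by \eqref{eq:tail} with $r=1$. So, with $\ell(T,\cdot)=0$, the function $\ell$ is continuous and uniformly Lipschitz in $x$.

Set
\[
f(t,x,y,z_0,k,u)=\ell(t,x)+\int\gamma_{t,u}\,k\,d\nu .
\]
Since $\gamma_{t,u}\ge0$, these data satisfy Assumption~\ref{ass}, and they have rate $K$. By the definition of $\ell$,
\[
\partial_t(-w)+\min_u\mathcal H^u(-w)=-\partial_tw-\max_u\mathcal A^uw+\ell=0 .
\]
Thus $-w\in\mathcal C_G$ is a classical solution of \eqref{eq:hjb}, and it is a viscosity solution by Remark~\ref{rmk:def}. It differs from $W$, which has linear growth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity when $\nu=0$]
We use T\"acklind's theorem \cite{Tack}. Let $h_0$ be positive, continuous and nondecreasing, and let $S>0$. Then the equation $v_s=v_{rr}$ has a nonzero solution on $[0,S]\times\R$ with $v(0,\cdot)=0$ and $|v|\le Ce^{|r|h_0(|r|)}$ if and only if $\int^\infty dr/h_0(r)<\infty$.

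Here $\Theta(p)=1/p$, so the failure of \eqref{eq:test2} means that $\int^\infty dr/h<\infty$. Take $S=\sigma^2K^2T/2$ and $h_0(r)=g(r)/r\ge h(r/2)/2$, and let $v$ be such a solution. It is smooth up to $s=0$, since its extension by zero solves the heat equation. By the same theorem, $v$ is not $O(e^{|r|})$. After a reflection we may assume that this bound fails as $r\to+\infty$.

Let $\chi$ be smooth, equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge2$. Take $U=\{1\}$, $\phi=0$, $F=Kx$, $\gamma_0=\sigma K/2-m_1/\sigma$, and
\[
w(t,x)=\chi(x)\,v\big(\tfrac12\sigma^2K^2(T-t),\log|x|\big).
\]
The function $\ell=-(\partial_tw+\mathcal L^1w+\gamma_0\sigma Kx\,\partial_xw)$ is smooth and vanishes for $|x|\ge2$. With $f=\ell(t,x)+\gamma_0z_0$, the function $w\in\mathcal C_G$ is a classical solution of \eqref{eq:hjb}. It does not have linear growth, so $w\ne W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
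We use \eqref{eq:test2}. In all cases $\Theta(p)\ge1/\psi(p+1)$. If $\nu\ne0$, log-convexity also gives $\Theta(p)\le C/\psi(p)$ for $p\ge1$.

(a) Here $h(r)=a\log r/\log\log r+o(1)$. If $a\le1$, the bound $\psi(p)\le(Cp)^p$ gives, for large $r$,
\[
\log\psi(h(r)+1)\le\Big(\frac{\log r}{\log\log r}+2\Big)\big(\log\log r-\log\log\log r+C\big)\le\log r .
\]
So the integral diverges. Under the tail condition, restricting to $|\zeta|>p$ gives $\psi(p)\ge(cp)^p$. Then $\Theta(h(r))\le r^{-a+o(1)}$, which is integrable if $a>1$.

(b) For $1<b'<b$ we have $c\,(b')^p\le\psi(p)\le Cb^p$. The first claim follows because $h(r)=a\log r+a$. If $\nu(|\zeta|=\bar\zeta)>0$, then $\Theta(p)$ is comparable to $b^{-p}$. The second claim follows because $G(b^j)/G(b^{j+1})$ lies between $b^{-h((j+1)\log b)}$ and $b^{-h(j\log b)}$.

(c) If $\nu=0$, then $\Theta(p)=1/p$. If $\nu\ne0$, then $\Theta(p)\le Ce^{-cp}$, while $h(r)=2Ar$.
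\end{proof}

\section{Conclusion}

For Lipschitz recursive control problems driven by Teugels martingales, under the jump condition \eqref{eq:J}, one integral test identifies the weights for which the HJB equation characterizes the value function for all data of growth rate $K$. When jumps are present, the test depends only on the L\'evy measure, on $K$ and on the weight. It does not involve the Brownian part, the horizon or the Lipschitz constant of the generator. Weights outside Definition~\ref{def:weight}, and L\'evy measures without an exponential moment, are not treated here.

\end{document}
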